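# Nearly Tight Bounds for Maximum Flow Time in Non-Preemptive Open Shop Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an open shop, each job has at most one operation on each machine, and neither a job nor a machine may be involved in two operations at once. We consider the non-preemptive problem with release times and arbitrarily many machines, with the objective of minimizing the maximum flow time, $O|r_j|F_{\max}$. Gandhi, Halldórsson, Kortsarz and Shachnai (*ACM Transactions on Algorithms*, 2006) approximated the weighted sum of completion times by making every operation wait before it is processed. For flow time this is too expensive, because a fully loaded machine never recovers the time it loses. We show that essentially one random wait per machine is enough.

Let $N$ be the number of operations and $\ell$ the length of the longest job. Given arbitrary non-preemptive schedules of the individual machines, our randomized algorithm removes all overlaps between operations of the same job, delaying each operation by $O(\ell\log N\log\log N)$. This gives an $O(\log N\log\log N)$-approximation in expected polynomial time, without resource augmentation. The same ratio is achievable online, in expectation against an oblivious adversary. These bounds are nearly tight. A delay of $\Omega(\ell\log N/\log\log N)$ is sometimes necessary, and no polynomial-time algorithm has ratio $(\log N)^{1-\epsilon}$, for any fixed $\epsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$.

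**Key Words and Phrases:** Open shop, scheduling, flow time, approximation algorithms, online algorithms, hardness of approximation.

## 1 Introduction

The open shop problem arises when clients must each exchange data with several storage devices, in any order, and every party can take part in only one transfer at a time. The clients are the jobs, the devices are the machines, and the transfers are the operations. As observed by Gandhi et al. [10], this is a bipartite case of the data migration problem. When clients keep arriving, the quantity that matters to a client is its *flow time*, the time from its arrival until its last transfer ends.

The non-preemptive problem has been studied mainly under objectives measured from time 0. For the makespan, Rácsmány's greedy algorithm has ratio 2 (see [3, 20]). On a fixed number $m$ of machines there are approximation schemes that allow release times [14] or delivery times [12]. Fiala [9] and Bárány and Fiala [3] showed that the optimal makespan equals the largest machine load when that load is large enough. Cherniavskii et al. [6] recently proved that $23m$ times the longest operation suffices, and a linear dependence on $m$ is necessary.

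Another common objective is the weighted sum of completion times. Queyranne and Sviridenko [18] obtained a ratio of 5.83. Gandhi et al. [10] improved on it, and their corrected analysis [11] gives 4.96. Their algorithm uses a *wait function*: an operation may start only after its machine and its job have been idle together for a prescribed time.

In this paper we minimize the maximum flow time. This changes the problem, since every moment that a fully loaded machine spends idle is added to its backlog for good. The total idle time of such a machine must therefore stay bounded over an arbitrarily long horizon.

Maximum flow time has been studied in several related models. It has a constant-factor approximation on identical machines [4]. On unrelated machines, Bansal and Kulkarni [1] gave a logarithmic approximation, and Bansal et al. [2] improved the bound on the integrality gap. The preemptive open shop problem can be solved by linear programming [7]. Kulkarni and Li [15] studied flow times in the concurrent open shop, where operations of one job may overlap. We are not aware of an earlier polylogarithmic approximation, or an earlier superconstant hardness result, for non-preemptive $O|r_j|F_{\max}$.

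**Our Contribution** Our main result is that the machines of an open shop can be scheduled independently, at a small additive cost. Take any non-preemptive schedules of the individual machines. In expected polynomial time we turn them into a feasible open shop schedule, delaying each operation by $O(\ell\log N\log\log N)$ (Theorem 5.6). Both maximum flow time and maximum lateness can therefore be approximated within this additive error, even against the preemptive optimum. For maximum flow time the resulting ratio is $O(\log N\log\log N)$, and a randomized online algorithm attains it in expectation.

We also prove three lower bounds. The delay cannot be reduced below $\Omega(\ell\log N/\log\log N)$. A ratio of $(\log N)^{1-\epsilon}$ is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$. Finally, every deterministic online algorithm has a ratio that is polynomial in $N$. The lower bounds apply to data migration as well, while the algorithms are for open shops only. We have not tried to optimize the constants, which are very large.

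The algorithm gives each machine one random initial wait and then reorders its operations locally. Random delays are a classical tool in shop scheduling [16, 20]. There, the remaining overlaps are removed by stretching time, which we cannot afford. Removing them by reordering creates a circularity. Moving a long operation shifts many short ones, by amounts that depend on the waits, and these shifts could synchronize the machines again.

The main new idea is to reveal the waits gradually, from coarse scales to fine ones. Operations are placed from long to short, and the shift caused by each size class is much smaller than the part of the wait that is still hidden. The resulting comparison of probabilities resembles those used in adaptive data analysis [8]. We control the shifts by dividing the work of a machine into balanced cells, as in [3, 6, 9], though our way of filling the cells is different.

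## 2 Relation of Open Shop and Single Machine Scheduling

In this section we define the problem and the relaxation from which the algorithm starts.

**Open Shop Scheduling Problem** There are $m$ machines and a set of jobs. Job $j$ has a release time $r_j\ge 0$ and at most one operation on each machine. Operation $o$ has length $p_o>0$; operations of length zero are omitted. All data are rational. For a set $X$ of operations, let $p(X)=\sum_{o\in X}p_o$. The length of a job is the total length of its operations.

A *schedule* executes every operation without interruption, so that operations sharing a machine or a job do not overlap. In $O|r_j|F_{\max}$, no operation of job $j$ may start before $r_j$. The objective is to minimize $F_{\max}=\max_j(C_j-r_j)$, where $C_j$ is the time at which the last operation of $j$ ends. We denote the optimum by $OPT$.

**Target Times** A *pseudo-schedule* is defined like a schedule, except that operations of the same job may overlap. More generally, suppose that every operation $o$ has a *target time* $\tau_o\ge0$. The targets are *$U$-admissible* if $\ell\le U$ and the following holds for every machine and every time interval, of length $x$ say: the operations of that machine with targets in the interval have total length at most $x+U$.

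The start times of any pseudo-schedule are $\ell$-admissible. Let $LB$ be the least $U$ for which the release times are $U$-admissible. Then $LB\le OPT$, since the work released in $[t,t+x]$ must be done in $[t,t+x+OPT]$.

The following property of the earliest due date rule is classical.

**Lemma 2.1** *Suppose that the jobs have deadlines, and that each machine on its own can preemptively process its operations between their release times and deadlines. Let each machine, whenever it is free, start a released operation with the earliest deadline. In the resulting pseudo-schedule, no operation is late by more than $\ell$.*

**Proof:** Let an operation with deadline $d$ end at time $C$. Consider the maximal sequence of operations that ends with it, is processed without a gap, and has all deadlines at most $d$. Let the sequence start at time $t$. Just before $t$, the machine is idle or is processing an operation with a later deadline. In both cases, no operation of the sequence is released before $t-\ell$. Hence $C-t\le d-(t-\ell)$. ∎

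## 3 Blocks and Cells

Fix $U$-admissible targets, and scale time so that $U=1$. In Sections 3–5, $N$ may be any upper bound on the number of operations that is at least a sufficiently large constant $N_0$. Set
$$L=\lceil\log_2N\rceil,\qquad \eta=2^{-18},\qquad K=\text{the least power of two that is at least }8L/\eta,$$
$$R=\lceil 32\ln(3K)\rceil,\qquad D=2R+1,\qquad \Lambda=65DK,\qquad H=\Lambda+2 .$$
Thus $K=O(\log N)$, $D=O(\log\log N)$ and $e^{-\eta K}\le N^{-11}$.

Round every length up to a multiple of $2^{-L}$. The total increase is at most 1. Start times that are feasible for the rounded lengths are also feasible for the original ones.

For each machine and each integer $k\ge0$, collect the operations of that machine with targets in $[kH,(k+1)H)$. If this set is nonempty, it is a *block* with *index* $k$. A block shorter than $\Lambda$ is padded with dummy operations of length 1 until its length is at least $\Lambda$. Each dummy operation is a job by itself.

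A block $B$ with index $k$ gets a *nominal start* $b(B)$ and a nominal end $b(B)+p(B)$. The nominal start is the maximum of $(k+1)H$ and the nominal end of the previous block on the same machine, if there is one.

**Lemma 3.1** *If a non-dummy operation $o$ belongs to block $B$, then $\tau_o\le b(B)$ and $b(B)+p(B)\le\tau_o+2H+4$.*

**Proof:** We claim that the blocks of one machine with $c$ consecutive indices have total length at most $cH+2$. Split the indices that carry unpadded blocks into maximal runs. Before rounding, a run of $c'$ indices has length at most $c'H+1$. Every other index contributes less than $\Lambda+1=H-1$, and such an index separates any two runs. Rounding adds at most 1, which proves the claim.

Let $B$ have index $k$. For some $k'\le k$, the time $b(B)$ equals $(k'+1)H$ plus the lengths of the blocks with indices $k',\dots,k-1$. Hence $(k+1)H\le b(B)\le(k+1)H+2$. Also $p(B)\le H+2$, and the lemma follows. ∎

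It remains to order the operations within the blocks. To avoid overlaps within jobs we use only the following properties, which also hold for any subcollection of the blocks.

- There are at most $N^2$ operations, and their lengths are multiples of $2^{-L}$ in $(0,1]$.
- Every job has length at most 2 and has at most one operation on each machine.
- Every block has length at least $\Lambda$.

Fix an order $\prec$ of each block by non-increasing length. We will assign each operation $o$ to a *cell* $\beta(o)\in\{1,\dots,K\}$ of its block. A block is executed without gaps, cell by cell, and in the order $\prec$ within each cell. A pair $(o,a)$ of an operation and a cell is a *placement*. It is *chosen* if $\beta(o)=a$.

An operation has *class* $s\in\{0,\dots,L\}$ if its length lies in $(2^{-s-1},2^{-s}]$. Let $B_s$ be the set of operations of class $s$ in block $B$. For $o\in B$ of any class, and any cell $a$, define
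$$P_s(o,a)=p\big(\{o'\in B_s:\ \beta(o')<a,\ \text{ or }\ \beta(o')=a\text{ and }o'\prec o\}\big),$$
$$\bar P_s(o,a)=\frac{(a-1)\,p(B_s)+p(\{o'\in B_s: o'\prec o\})}{K}.$$
If $(o,a)$ is chosen, then $o$ starts $\sum_sP_s(o,a)$ time units after its block does. The quantity $\bar P_s$ is what $P_s$ would be if every operation were divided evenly among the cells. It does not depend on $\beta$.

### 3.1 A Property of the Cells

We now describe a way of filling the cells that leaves much freedom, yet always keeps $P_s$ close to $\bar P_s$. Fix a nonempty set $B_s$. In the construction and its proof, lengths are measured in units of $2^{-s}$, so they lie in $(1/2,1]$.

The operations are assigned in *rounds*. A round consists of the next $k$ unassigned operations in the order $\prec$. It comes with $k$ disjoint *ranges*, each a set of consecutive cells. The operations are matched one-to-one to the ranges, and each is put in some cell of its range. There are two kinds of rounds.

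*Full rounds.* As long as at least $3K$ operations are unassigned, take $k=K$ and let the ranges be the single cells.

*Partial rounds.* Identify cell $a$ with the interval $[a-1,a]$. After the full rounds, let $f$ be the step function on $[0,K]$ whose value on cell $a$ is $p(B_s)/K$ minus the length of the operations of $B_s$ already in $a$. Suppose that $M$ operations, of total length $T$, are unassigned. We maintain $\int f=T$, and proceed as follows.

1. Take $k=\lceil M/32\rceil$.
2. Cut $[0,K]$ into intervals $I_1,\dots,I_k$ with $\int_{I_h}f=T/k$. Range $h$ consists of the cells contained in $I_h$.
3. For each $h$, multiply $f$ on $I_h$ by $1-kp_o/T$, where $o$ is the operation matched to range $h$.

Step 3 reduces $\int_{I_h}f$ by exactly $p_o$. Each partial round multiplies $M$ by at most $31/32$, so there are at most $R$ partial rounds. The ranges depend on earlier choices, but the partition of the operations into rounds does not.

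**Lemma 3.2** *For all choices of matchings and cells, the construction is well defined and has the following properties.*

*(a) In a round of $k$ operations, every range has between $K/(4k)$ and $2K/k$ cells.*

*(b) In the original units, $|P_s(o,a)-\bar P_s(o,a)|\le d_s$ for every placement $(o,a)$, where $d_s=D2^{-s}$.*

**Proof:** The *variation* of a round is the difference between its largest and smallest lengths. Since the rounds follow the order $\prec$, their variations sum to at most $1/2$.

(a) The claim is clear for full rounds. For partial rounds, consider $g=fK/T$. Let $\rho_0$ be the total variation of the full rounds. After these rounds, the load of each cell is within $\rho_0$ of the average. If there was a full round, at least $2K$ operations remain, so $T>K$ and $g\in[1-\rho_0,1+\rho_0]$. Otherwise $g=1$.

A partial round $A$ of variation $\rho$, other than the last one, multiplies $g$ on $I_h$ by
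$$\frac{T-kp_o}{T-p(A)}=1+\frac{p(A)-kp_o}{T-p(A)} .$$
For $k=1$ this factor is 1. For $k\ge2$, at least $2k$ operations remain afterwards, so $T-p(A)>k$ and the factor lies in $[1-\rho,1+\rho]$. Consequently $1/2\le g\le e^{1/2}<2$ at the start of every partial round. In particular, $f$ is positive.

Since $\int_{I_h}g=K/k$, the length of $I_h$ is between $K/(2k)$ and $2K/k$. Moreover $k\le3K/32$, so $I_h$ contains at least $K/(2k)-2\ge K/(4k)$ cells.

(b) Consider the length of the operations of $B_s$ in cells $1,\dots,a-1$, plus $\int_0^{a-1}f$. When the partial rounds begin, this sum is $(a-1)p(B_s)/K$. An interval $I_h$ that lies on one side of the point $a-1$ does not change it. Hence each partial round changes it by at most 1. At the end $f=0$, so the load of these cells is within $R$ of $(a-1)p(B_s)/K$.

Next let $X=\{o'\in B_s:o'\prec o\}$. We compare the length of the part of $X$ in cell $a$ with $p(X)/K$. The full rounds contained in $X$ cause a difference of at most $1/2$. The rest of $X$ is either part of one full round or a set of operations from partial rounds. It contributes between 0 and $R$ to the first quantity, and between 0 and 3 to the second. The difference is therefore at most $R+1$.

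Adding the two bounds gives $2R+1=D$. ∎

## 4 Algorithm

Our wait function is defined on machines. Let $\gamma=2^{-L}/K$, and put
$$w_0=2^{37}DL,\qquad w_s=d_{s-1}\min\{s^2,L\}\quad(1\le s\le L).$$
For each machine $i$ and each $s\in\{0,\dots,L\}$, choose $\xi_{i,s}$ independently and uniformly among the multiples of $\gamma$ in $[0,w_s)$. The wait of machine $i$ is $W_i=\sum_s\xi_{i,s}$, and every block $B$ on that machine starts at time $b(B)+W_i$. Thus the blocks of a machine remain disjoint. Since $\sum_{s\ge1}s^22^{-s}=6$, we have
$$W_i\le w_0+12D=O(\log N\log\log N).\tag{1}$$

The algorithm runs in stages $s=0,\dots,L$. Stage $s$ assigns the operations of class $s$, and it may look at $\xi_{i,u}$ only for $u\le s$. For an operation $o$ in block $B$ on machine $i$, it uses the estimated start time
$$y_s(o,a)=b(B)+\sum_{u\le s}\xi_{i,u}+\sum_{u<s}P_u(o,a)+\sum_{u\ge s}\bar P_u(o,a).\tag{2}$$
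These estimates are known at the beginning of stage $s$, for operations of all classes. To allow for their error we use the margins
$$\mu_s=2^{-s}+\sum_{u=s}^Ld_u+\sum_{u=s+1}^Lw_u .$$
Summing the series gives
$$\gamma\le\mu_s\le\min\{15D,\ 5DL\,2^{-s}\}.\tag{3}$$

Let $o$ and $o'$ be distinct operations of one job, and let $s$ be the smaller of their two class indices. The placements $(o,a)$ and $(o',a')$ *clash* if
$$|y_s(o,a)-y_s(o',a')|\le2\mu_s .$$

Consider a round of $k$ operations that is about to be processed. A placement of one of them is *blocked* if it clashes with a placement chosen in an earlier round. An operation $o$ and a range $Q$ are *compatible* if $(o,a)$ is unblocked for at least half of the cells $a\in Q$. The round is *good* if every operation is incompatible with at most $k/16$ ranges, and every range is incompatible with at most $k/16$ operations.

The algorithm is given in Fig. 1. It continues after a failure only so that all the estimates (2) are always defined.

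```
ORDER(blocks)
 1  for s = 0, ..., L do
 2     reveal ξ(i,s) for every machine i, and compute the estimates y_s
 3     for each block B, in a fixed order, and each round A of B_s do
 4        k ← |A|; compute the ranges and the blocked placements
 5        if A is good then
 6           draw uniformly random bijections π from A to the ranges
                until π has at most k/8 incompatible pairs
 7           for each incompatible pair (o,Q) of π do
 8              choose uniformly a compatible pair (o',Q') of π that was
                   not chosen before and has (o,Q'), (o',Q) compatible
 9              exchange the ranges of o and o'
10           put each o in a uniformly random unblocked cell of its range
11        else
12           report failure
13           use any bijection, and any cells in the matched ranges
14  return β
```

*Figure 1: Algorithm for ordering the blocks*

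The expected running time is polynomial. Line 6 needs at most two draws on average, as shown in Lemma 5.2. The numbers also stay small, because a partial round composes $x\mapsto\int_0^xf$ with a piecewise linear map whose coefficients have $O(\log N)$ bits.

## 5 Analysis

The *degree* of a placement $(o,a)$ counts the operations $o'$ that have class index at most that of $o$ and have some placement that clashes with $(o,a)$. We show that the waits make all degrees small, and then that small degrees make all rounds good. Table 1 lists the notation.

| Symbol | Description |
|---|---|
| $L$ | largest class index |
| $K$ | number of cells in a block |
| $d_s$ | bound on the shift caused by class $s$, equal to $D2^{-s}$ |
| $\xi_{i,s}$, $w_s$ | part of the wait of machine $i$ revealed in stage $s$, and its width |
| $y_s(o,a)$ | estimate in stage $s$ of the start of $o$ if it is put in cell $a$ |
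| $\mu_s$ | margin in stage $s$ |
| $\gamma$ | grid step; every $\xi_{i,s}$, $w_s$, $d_s$, $P_s$, $\bar P_s$ is a multiple of $\gamma$ |

*Table 1: Notation*

**Lemma 5.1** *The following hold for all random choices.*

*(a) If $u\le s$, then $|y_s(o,a)-y_u(o,a)|\le\mu_u$.*

*(b) A placement clashes with at most one placement of any given operation.*

*(c) If no failure is reported, then no two operations of a job overlap.*

**Proof:** Part (a) follows from (2) and Lemma 3.2(b).

For (b), note that $\sum_u\bar P_u(o,a)$ increases by $p(B)/K\ge65D$ when $a$ increases by 1. Since $\sum_ud_u\le2D$, we get
$$y_s(o,a+1)-y_s(o,a)\ge61D>4\mu_s .$$
Hence two placements of one operation cannot both have estimates within $2\mu_s$ of the same point.

For (c), let $o$ have class at least $s$. Its true start time differs from $y_s(o,\beta(o))$ by at most $\mu_s-2^{-s}$, and $p_o\le2^{-s}$. So $o$ is executed entirely within distance $\mu_s$ of that estimate. Overlapping operations of one job must therefore have clashing chosen placements. Two operations of a job lie on different machines, and hence in different rounds. The later of these rounds chooses only unblocked placements. ∎

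The next lemma says that the choices in a good round are well spread. Such distributions on perfect matchings are known in greater generality (see, e.g., [17]). We give a direct proof for our procedure.

**Lemma 5.2** *Condition on the history before a good round. Then lines 6–10 are well defined, and any $t$ given placements of operations of the round are all chosen with probability at most $(136/K)^t$.*

**Proof:** A uniform bijection has at most $k/16$ incompatible pairs in expectation. By Markov's inequality, each draw in line 6 is accepted with probability at least $1/2$. In line 8, the number of eligible pairs is at least
$$k-\frac k8-\frac k8-2\cdot\frac k{16}\ge\frac k2 .$$
After line 9 has been carried out for all incompatible pairs, every matched pair is compatible.

We may assume that $t\ge1$, that the given placements involve distinct operations $o_1,\dots,o_t$, and that their cells lie in distinct ranges. Otherwise the claim is trivial. A *pattern* specifies, for each $o_h$, the operation with which it is exchanged, or that it is not exchanged. The exchanges in a pattern are disjoint.

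For a fixed pattern, giving each $o_h$ its required range prescribes $t$ values of $\pi$. The accepted bijection has these values with probability at most $2(k-t)!/k!\le2(e/k)^t$. Given $\pi$, a pattern with $c$ exchanges occurs with probability at most $(2/k)^c$.

The sum of $(2/k)^c$ over all patterns is at most $3^t$. Indeed, go through $o_1,\dots,o_t$ in order. Each operation not yet accounted for is either left alone, with weight 1, or paired with one of at most $k$ others, with weight $2/k$ each.

Thus the required ranges are obtained with probability at most $2(3e/k)^t\le(17/k)^t$. By Lemma 3.2(a), line 10 chooses each cell independently among at least $K/(8k)$ possibilities. The lemma follows. ∎

The following lemma is the reason for hiding the waits. It shows that adaptive choices can do little to steer the estimates, even jointly on several machines.

**Lemma 5.3** *Let $(o_1,a_1),\dots,(o_r,a_r)$ be placements on distinct machines. For any fixed stages $s_1,\dots,s_r$ and fixed intervals $J_1,\dots,J_r$,*
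$$\Pr\big[y_{s_h}(o_h,a_h)\in J_h\text{ for all }h\big]\le\prod_{h=1}^r\frac{e^6(|J_h|+\gamma)}{w_0}.$$

**Proof:** Let $i_h$ be the machine of $o_h$. Put $\Delta_{h,0}=\xi_{i_h,0}$, and for $1\le u\le s_h$ put
$$\Delta_{h,u}=y_u(o_h,a_h)-y_{u-1}(o_h,a_h)=\xi_{i_h,u}+\big(P_{u-1}(o_h,a_h)-\bar P_{u-1}(o_h,a_h)\big).$$
Then $y_{s_h}(o_h,a_h)$ is a constant plus $\sum_{u\le s_h}\Delta_{h,u}$.

The term in parentheses is determined by the end of stage $u-1$. The variables $\xi_{i_h,u}$ are independent of that history and of each other. Conditioning stage by stage, we find that any particular value of the array $(\Delta_{h,u})$ has probability at most
$$\prod_{h=1}^r\prod_{u=0}^{s_h}\frac{\gamma}{w_u}.$$

We now count the arrays for which the event occurs. For $u\ge1$, Lemma 3.2(b) shows that $\Delta_{h,u}$ is a multiple of $\gamma$ in $[-d_{u-1},w_u+d_{u-1})$. It therefore has at most $(w_u+2d_{u-1})/\gamma$ values. Once these are fixed, at most $|J_h|/\gamma+1$ values of $\Delta_{h,0}$ put the estimate in $J_h$. The probability is thus at most
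$$\prod_{h=1}^r\left(\frac{|J_h|+\gamma}{w_0}\prod_{u=1}^{s_h}\Big(1+\frac{2d_{u-1}}{w_u}\Big)\right).$$
Finally, $\sum_{u=1}^L2d_{u-1}/w_u\le2\sum_{u=1}^L(1/u^2+1/L)<6$. ∎

**Lemma 5.4** *With probability at least $1-N^{-6}$, every placement has degree less than $\eta K$.*

**Proof:** Let $r=\eta K$, which is an integer. Write $s(o')$ for the class of $o'$. Fix a job and a real number $z$. Call an operation $o'$ of the job *near* $z$ if
$$|y_{s(o')}(o',a')-z|\le3\mu_{s(o')}\quad\text{for some cell }a'.$$
The operations of a job lie on distinct machines. Apply Lemma 5.3 to every set of $r$ of them and every choice of their cells. The probability that at least $r$ operations are near $z$ is at most $\lambda^r/r!$, where
$$\lambda=\sum_{o'}K\cdot\frac{7e^6\mu_{s(o')}}{w_0}.$$
The job has length at most 2, and $2^{-s(o')}<2p_{o'}$. By (3), $\sum_{o'}\mu_{s(o')}\le20DL$. Since $140e^8<2^{19}$, we obtain $\lambda\le140e^6K/2^{37}\le r/e^2$. Hence $\lambda^r/r!\le(e\lambda/r)^r\le e^{-r}$.

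Now fix a placement $(o,a)$. By Lemma 5.1(a), every operation counted in its degree is near $z=y_{s(o)}(o,a)$. This point is random, but it is a constant plus a multiple of $\gamma$ in $[-2D,w_0+14D]$. It therefore lies in a fixed set of at most $N^2$ points. There are at most $N^2K\le N^3$ placements. A union bound gives a failure probability of at most $N^5e^{-\eta K}\le N^{-6}$. ∎

**Lemma 5.5** *ORDER reports a failure with probability at most $N^{-2}$.*

**Proof:** Call a set of placements a *test set* if it has one of the following forms:

- $\{o\}\times\{1,\dots,K\}$, for an operation $o$;
- $A\times Q$, where $A$ is a round and $Q$ is a set of at most $2K/|A|$ consecutive cells.

The family of test sets is fixed in advance and has at most $N^2(1+K^2)\le N^3$ members. Each has at most $2K$ placements, all belonging to one round.

Suppose that, when a round of $k$ operations begins, each of its test sets has at most $K/128$ blocked placements. By Lemma 3.2(a), each range gives a test set of the second form, and each incompatible pair accounts for more than $K/(8k)$ blocked placements. So every operation and every range is in at most $k/16$ incompatible pairs, and the round is good.

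Fix a test set $\mathcal T$. For every round $A$ that precedes the round of $\mathcal T$, let $\mathcal P_A$ be the set of placements of operations of $A$ that clash with a member of $\mathcal T$. The class index of $A$ is at most that of $\mathcal T$, so $\mathcal P_A$ is determined before $A$ is processed. Let $X_A$ be the number of chosen members of $\mathcal P_A$ if $A$ is good, and let $X_A=0$ otherwise.

If $A$ is good, then $2^{X_A}$ counts the subsets of $\mathcal P_A$ whose members are all chosen. By Lemma 5.2, whether or not $A$ is good,
$$\mathbb E\big[2^{X_A}\mid\text{history before }A\big]\le(1+136/K)^{|\mathcal P_A|}\le e^{136|\mathcal P_A|/K}.$$
Conditioning round by round shows that
$$Z=\prod_A2^{X_A}e^{-136|\mathcal P_A|/K}$$
has expectation at most 1.

Consider the event that all degrees are less than $\eta K$, all rounds before that of $\mathcal T$ are good, and $\mathcal T$ has more than $K/128$ blocked placements. By Lemma 5.1(b), on this event
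$$\sum_A|\mathcal P_A|\le|\mathcal T|\cdot\eta K\le2\eta K^2 .$$
The operations in $\mathcal T$ share a machine, so they belong to distinct jobs. By Lemma 5.1(b) again, one chosen placement blocks at most one member of $\mathcal T$. Hence $\sum_AX_A>K/128$, and
$$Z\ge2^{K/128}e^{-272\eta K}\ge e^{\eta K}.$$
By Markov's inequality, the event has probability at most $e^{-\eta K}$.

If all degrees are less than $\eta K$ and a failure is reported, then this event occurs for a test set of the first round that is not good. With Lemma 5.4, the probability of a failure is at most $N^{-6}+N^3e^{-\eta K}\le N^{-2}$. ∎

We repeat ORDER with new waits until it reports no failure. Lemma 3.1, Lemma 5.1(c) and (1) then give our main result.

**Theorem 5.6** *Given an open shop instance with $N$ operations and $U$-admissible targets, a randomized algorithm finds, in expected polynomial time, a non-preemptive schedule that executes every operation $o$ within*
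$$\big[\tau_o,\ \tau_o+O(U\log N\log\log N)\big].$$
*In particular, every pseudo-schedule can be made feasible by delaying each operation by $O(\ell\log N\log\log N)$.*

**Corollary 5.7** *Suppose that the jobs have release times and deadlines that each machine, on its own, can meet preemptively. Then one can find, in expected polynomial time, a non-preemptive schedule that respects the release times and misses no deadline by more than $O(\ell\log N\log\log N)$.*

*Consequently, maximum lateness and maximum flow time can be approximated within this additive error of their preemptive optima. In particular, $O|r_j|F_{\max}$ has a randomized $O(\log N\log\log N)$-approximation algorithm.*

**Proof:** Apply Theorem 5.6 to the pseudo-schedule of Lemma 2.1. For maximum lateness, take as deadlines the due dates plus the optimal preemptive lateness. Lemma 2.1 uses only the order of the deadlines, so this optimum need not be known. Maximum flow time is the case in which the due dates equal the release times, and there $\ell\le OPT$. ∎

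**Online scheduling** In the online problem, a job and the lengths of its operations become known at its release time.

**Theorem 5.8** *There is a randomized online algorithm whose expected maximum flow time, on every fixed instance, is $O(\log N\log\log N)\cdot OPT$. It needs no advance knowledge of $N$, $\ell$ or $OPT$.*

**Proof:** After each arrival, let $U$ be the least power of two that is at least the value of $LB$ for the jobs seen so far. Let $\hat N$ be the least number of the form $N_0^{2^c}$, with $c\ge0$ an integer, that is at least the number of operations seen so far. An *epoch* is a maximal sequence of consecutive jobs with the same pair $(U,\hat N)$.

Within an epoch, use the release times as targets and form blocks as in Section 3, with parameters $U$ and $\hat N$. The blocks of index $k$ form a *batch*, and each job lies in a single batch. The batch and its nominal starts are known at time $(k+1)HU$, or at the end of the epoch if that comes first. None of its blocks starts before then. At that moment we run ORDER on the batch alone.

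Successive batches of the epoch use the same variables $\xi_{i,s}$ until a run fails. We then draw new variables and repeat the failed batch. A *phase* is the possibly empty sequence of batches processed successfully with one draw. The schedule of a phase is feasible by itself. Its flow times are at most $G=c_0U\log\hat N\log\log\hat N$, for an absolute constant $c_0$.

Postpone each phase by the sum of the values $G$ of all earlier phases. No job of a later phase is released before a job of an earlier phase, so different phases now occupy disjoint periods of time. The maximum flow time is at most the sum of $G$ over all phases.

An epoch has at most $\hat N$ batches. By Lemma 5.5, each draw meets a failure with probability at most $\hat N\cdot\hat N^{-2}\le1/2$. So an epoch has at most two phases in expectation. The value $G$ at least doubles from one epoch to the next. The expected sum is therefore at most four times the last value of $G$. In the last epoch, $U\le2\,OPT$ and $\hat N\le\max\{N_0,N^2\}$. ∎

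## 6 Lower Bounds

All our lower bounds use one construction. Let $8\le q\le\kappa$ be integers, and let $E_0,\dots,E_{n_0-1}$ be sets of $q$ machines each. At every integer time in $[0,qn_0)$, each machine receives exactly one unit of work.

Normally this work is a job with a single operation of length 1. The exceptions are the machines of $E_h$ at time $hq$. They receive a common *test job*, which has an operation of length $1/\kappa$ on each of them. Each also receives its own *filler job*, with a single operation of length $1-1/\kappa$.

No job is longer than 1, and $LB=1$. With preemption, flow time 1 is achievable: run the operations of each test job one after another, and run the fillers around them.

For a non-preemptive schedule, let $I_i(t)$ be the idle time of machine $i$ during $[0,t]$. The *color* of machine $i$ at time $t$ is $\lfloor\kappa I_i(t)\rfloor\bmod\kappa$. For $0\le t\le hq$, call the period $[t,(h+1)q)$ *critical* if all machines of $E_h$ have the same color at time $t$.

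**Lemma 6.1** *A non-preemptive schedule with $m\kappa q$ disjoint critical periods has $F_{\max}>q/8$.*

**Proof:** Suppose that $F_{\max}\le q/8$. By time $qn_0$, each machine has done at least $qn_0-q/8$ units of work. The total idle time of all machines up to then is at most $mq/8$. It therefore suffices to show that in every critical period some machine is idle for at least $1/\kappa$.

Assume that this fails for $[t,(h+1)q)$, and let $c$ be the common color of $E_h$ at time $t$. Let $S$ be the start time of the operation of test job $h$ on a machine $i\in E_h$. By time $S$, all earlier test jobs and their fillers have ended, and no later ones have been released. So the work done on $i$ before $S$ is an integer, plus $1-1/\kappa$ if the current filler has been processed. Hence
$$S\equiv I_i(S)\quad\text{or}\quad S\equiv I_i(S)-1/\kappa\pmod 1 .$$
By assumption, $I_i(S)\in[c/\kappa,(c+2)/\kappa)+\mathbb Z$. Thus all $q$ operations of the test job are executed inside the set
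$$\big[(c-1)/\kappa,\ (c+3)/\kappa\big]+\mathbb Z .$$
Within $[hq,hq+q/8]$ this set has measure at most $4\lceil q/8\rceil/\kappa<q/\kappa$. This is a contradiction, since the operations are disjoint and have total length $q/\kappa$. ∎

Let $\mathcal H$ be a nonempty family of $q$-element sets of machines. Define the instance $\mathcal I(\mathcal H,\kappa)$ by letting $E_0,E_1,\dots$ run through $\mathcal H$ in $m\kappa q$ consecutive passes. This instance has
$$N\le2m^2\kappa q^2|\mathcal H|\tag{4}$$
operations.

**Lemma 6.2** *The instance $\mathcal I(\mathcal H,\kappa)$ has the following properties.*

*(a) If some coloring of the machines with $\kappa$ colors gives distinct colors to the machines of each set in $\mathcal H$, then $OPT<2$.*

*(b) If every coloring with $\kappa$ colors makes some set in $\mathcal H$ monochromatic, then $OPT>q/8$.*

**Proof:** For (a), a machine of color $c\in\{0,\dots,\kappa-1\}$ waits for time $c/\kappa$. It then processes its work in order of release, putting each test operation before its filler. The operations of a test job occupy disjoint intervals, and all flow times are less than 2.

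For (b), take any schedule and consider its coloring at the beginning of a pass. Some set of that pass is monochromatic, so the pass contains a critical period. Now apply Lemma 6.1. ∎

### 6.1 A nearly tight example

Take $\kappa=q$ and $m=q^2$, and let $\mathcal H$ consist of all sets of $q$ machines. By the pigeonhole principle, Lemma 6.2(b) applies. By (4), $\log N=O(q\log q)$. On the other hand, processing each machine in order of release gives a pseudo-schedule with flow time 1. This proves the following.

**Theorem 6.3** *There are arbitrarily large instances with $\ell=1$ whose optimal maximum flow time is 1 with preemption and $\Omega(\log N/\log\log N)$ without it. Hence the delay in Theorem 5.6 is optimal up to a factor of $O((\log\log N)^2)$.*

The same parameters show that Theorem 5.8 needs randomization.

**Theorem 6.4** *Every deterministic online algorithm has competitive ratio $\Omega\big(\sqrt m/(\log m\log\log m)\big)$, even on instances with $m^{O(1)}$ operations.*

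**Proof:** Take $\kappa=q$, $m=q^2$ and $n_0=m\kappa q$. At time $hq$, the adversary lets $E_h$ be a set of $q$ machines that have the same color in the algorithm's schedule. Every period $[hq,(h+1)q)$ is then critical, so the algorithm has $F_{\max}>q/8$ by Lemma 6.1. The instance has at most $2q^7$ operations and $LB=1$. By Theorem 5.6, $OPT=O(\log q\log\log q)$. ∎

### 6.2 Hardness of approximation

In the *monochromatic clique* problem with parameter $q$, the input is a graph on $n$ vertices and an integer $\kappa\le n$. The task is to distinguish between two cases:

1. The graph has a proper coloring with $\kappa$ colors.
2. Every assignment of $\kappa$ colors to the vertices yields a monochromatic clique of size $q$.

This problem underlies the known hardness results for vector scheduling. Part (a) below is implicit in the work of Chekuri and Khanna [5], combined with the coloring hardness of [21]; see [19, Section 1.1.2]. Part (b) is due to Sandeep [19, Section 4], building on Khot [13].

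**Theorem 6.5** *(a) For every constant $q\ge2$, the monochromatic clique problem is NP-hard.*

*(b) For every constant $C>0$ and $q=\lceil(\log n)^C\rceil$, it cannot be solved in time $n^{\mathrm{polylog}\,n}$ unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$.*

As in [5], our reduction creates one constraint for each clique of size $q$.

**Theorem 6.6** *Non-preemptive $O|r_j|F_{\max}$ is NP-hard to approximate within any constant factor. For every fixed $\epsilon>0$, it has no polynomial-time $(\log N)^{1-\epsilon}$-approximation algorithm unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$.*

**Proof:** Take an instance of the monochromatic clique problem with $q\ge8$. Create a machine for each vertex, and let $\mathcal H$ be the family of all cliques of size $q$. If $\mathcal H$ is empty, case 2 is impossible. If $\mathcal H$ is nonempty and $\kappa<q$, case 1 is impossible. Otherwise, construct $\mathcal I(\mathcal H,\kappa)$. This takes time $n^{O(q)}$.

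By Lemma 6.2, $OPT<2$ in case 1 and $OPT>q/8$ in case 2. An algorithm with ratio at most $q/16$ therefore distinguishes the cases. Taking $q$ to be a large constant proves the first statement.

For the second, we may assume $\epsilon<1$. Take $q=\lceil(\log n)^C\rceil$ with $C>1/\epsilon$. By (4), $\log N=O(q\log n)=O(q^{1+1/C})$. Hence $(\log N)^{1-\epsilon}\le q/16$ for large $n$. Time polynomial in the size of the instance is $n^{\mathrm{polylog}\,n}$, so Theorem 6.5(b) applies. ∎

Theorem 6.5(b) is proved by a randomized quasi-polynomial reduction. The $(\log N)^{1-\epsilon}$ bound therefore also holds for randomized algorithms, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$. Under that assumption, the exponent of $\log N$ in the approximation ratio of Corollary 5.7 is the best possible.
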